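# A short convergence proof for a relaxed extragradient method for systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng and Wen proved strong convergence of a relaxed extragradient scheme in a real Hilbert space. The scheme seeks a common solution of a general mixed equilibrium problem, a system of variational inequalities, finitely many variational inclusions and several fixed point problems. We give a short, self-contained proof of their theorem, consisting of one estimate for a single iteration and one passage to a weak limit. We keep their standing assumptions, including the existence of a common solution. Beyond these we need only $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup_n\beta_{n,i}<1$ and $\alpha_n/\beta_{n,i}\to0$, where $\alpha_n$ is the viscosity parameter and the $\beta_{n,i}$ weight the nonexpansive mappings. Their conditions on successive differences of the parameters are not needed, and their convergence criterion $\|y_n-Ty_n\|\to0$ holds automatically.

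**MSC:** 47H09; 47J20; 47J25

**Keywords:** viscosity approximation; general mixed equilibrium; system of variational inequalities; variational inclusion; strict pseudocontraction

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point projection onto it. The fixed points of a mapping $S$ form the set $\mathrm{Fix}(S)$. For $\xi\in[0,1)$, we call $S$ a *$\xi$-strict pseudocontraction* when
$$\|Sx-Sy\|^2\le\|x-y\|^2+\xi\|(I-S)x-(I-S)y\|^2$$
on its domain. The case $\xi=0$ gives the *nonexpansive* mappings. For $\eta>0$, we call $B$ *$\eta$-inverse-strongly monotone* ($\eta$-ism) when
$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2 .$$
A monotone set-valued operator $R$ is *maximal* when $I+\lambda R$ is onto for all $\lambda>0$. Its resolvent $J_{R,\lambda}=(I+\lambda R)^{-1}$ is then a single-valued map on $H$.

Three problems will be combined with fixed point constraints. Given $\Theta,h:C\times C\to\mathbf R$, the general mixed equilibrium problem (see [1]) has the solution set
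$$\mathrm{GMEP}(\Theta,h)=\{x\in C:\Theta(x,y)+h(x,y)\ge0,\ \forall y\in C\}.$$
Given $B:C\to H$ and a set-valued $R$, the variational inclusion has the solution set
$$\mathrm I(B,R)=\{x\in C:0\in Bx+Rx\}.$$
Given $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, the general system of variational inequalities asks for $(x,y)\in C\times C$ with
$$\langle\nu_1F_1y+x-y,z-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,z-y\rangle\ge0,\qquad\forall z\in C.$$
As observed in [2], this says that $y=P_C(I-\nu_2F_2)x$ and that $x$ is a fixed point of
$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$

In 2015, building on the schemes of Marino, Muglia and Yao [3] and of Ceng, Kong and Wen [4], Ceng and Wen [5] studied the following iteration.

**Algorithm CW** (see (3.1) in [5]) Starting from $x_0\in H$, let $u_n\in C$ and the other iterates satisfy
$$\begin{cases}
\Theta(u_n,y)+h(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
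v_{n,0}=u_n,\quad v_{n,k}=J_{R_k,\lambda_{k,n}}(I-\lambda_{k,n}B_k)v_{n,k-1}\ \ (1\le k\le M),\quad v_n=v_{n,M},\\
y_{n,0}=v_n,\quad y_{n,i}=\beta_{n,i}S_iv_n+(1-\beta_{n,i})y_{n,i-1}\ \ (1\le i\le N),\\
y_n=\alpha_n\gamma f(y_{n,N})+(I-\alpha_n\mu V)Gy_{n,N},\\
x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nTy_n .
\end{cases}\tag{1.1}$$

The standing assumptions are these.

- **(A1)** $\Theta$ and $h$ vanish on the diagonal and are convex in the second variable. Both are monotone, that is, $\Theta(x,y)+\Theta(y,x)\le0$ and likewise for $h$. Further, $\Theta(x,\cdot)$ is lower semicontinuous, $\limsup_{s\downarrow0}\Theta(x+s(z-x),y)\le\Theta(x,y)$, and $h(\cdot,y)$ is weakly upper semicontinuous, for all $x,y,z\in C$.
- **(A2)** $R_k$ is maximal monotone with domain in $C$, $B_k:C\to H$ is $\eta_k$-ism, and $\lambda_{k,n}\in[a_k,b_k]\subset(0,2\eta_k)$. Also $F_j$ is $\zeta_j$-ism and $0<\nu_j<2\zeta_j$.
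- **(A3)** $S_i:C\to C$ is nonexpansive, and $T:H\to H$ is a $\xi$-strict pseudocontraction.
- **(A4)** $V$ is a bounded linear operator on $H$ with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$. The map $f:C\to C$ is $l$-Lipschitz, and $0\le\gamma l<\mu\bar\gamma$.
- **(A5)** $\alpha_n,\beta_n,\beta_{n,i}\in(0,1)$, $\gamma_n,\delta_n\ge0$, $r_n>0$, $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)\xi\le\gamma_n$. The lower limits of $\beta_n$, $1-\beta_n$, $\delta_n$ and $r_n$ are positive.
- **(A6)** The set $\Omega=\mathrm{GMEP}(\Theta,h)\cap\bigcap_k\mathrm I(B_k,R_k)\cap\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)$ is nonempty.

A coercivity condition from [6] is also imposed in [5], to make the first line of (1.1) solvable. Our results hold for any sequences satisfying (1.1), whether or not that condition is assumed.

**Theorem CW** (see [5], Theorem 3.1) *Assume* (A1)–(A6), *the coercivity condition, and the following:*

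(a) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(b) $0<\liminf_n\beta_{n,i}\le\limsup_n\beta_{n,i}<1$ *for each* $i$;

(c) *if $\sigma_n$ is any of $\lambda_{k,n}$, $\alpha_n$, $\beta_{n,i}$, $r_n$, $\beta_n$, $\gamma_n/(1-\beta_n)$, then $\sum|\sigma_n-\sigma_{n-1}|<\infty$ or $|\sigma_n-\sigma_{n-1}|/\alpha_n\to0$.*

*Then $\|y_n-Ty_n\|\to0$ is necessary and sufficient for $\{x_n\}$, $\{u_n\}$, $\{v_n\}$, $\{y_n\}$ to converge strongly to the unique $x^*\in\Omega$ with*
$$\langle(\mu V-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.2}$$

The limit is also described in [5] by $x^*=P_\Omega(I-(\mu V-\gamma f))x^*$, and as the unique solution of
$$\min_{x\in\Omega}\ \frac\mu2\langle Vx,x\rangle-\Psi(x),\tag{1.3}$$
where $\Psi$ is a potential of $\gamma f$. The last description tacitly takes $V$ to be self-adjoint; see Remark 3.2.

The proof in [5] bounds the iterates and then compares consecutive iterations to obtain $x_{n+1}-x_n\to0$. It goes on to treat the residuals one at a time. With its companion Theorem 3.2, it takes seven propositions and a corollary, preceded by sixteen lemmas stated without proof.

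We know of no later proof of this particular theorem. The closest general results concern sequences of strongly quasinonexpansive mappings [7, 8], and Aoyama [9] used them to shorten the analysis of another scheme. They avoid conditions like (c). Proofs of this kind still bound the iterates first. They then handle the possible oscillation of $\|x_n-x^*\|$ by Maingé's two-case argument [10] or by a special lemma on real sequences, as in [11] and [12], Lemma 3.1.

The proof below is simpler than either route in the following respects.

(i) We never show that the residuals vanish along the whole sequence before proving convergence. Divided by $\alpha_n$, they stay inside the error term of the basic recursion. So there is no comparison of consecutive iterations and no case distinction.

(ii) Half of the contraction term also goes into the error term, which makes it coercive. So no preliminary proof of boundedness is needed.

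(iii) One inequality, (2.3), gives the descent estimates for the inclusions, $G$ and $T$. It also gives demiclosedness and convexity of the solution sets for these and for the $S_i$. No resolvent identity or sum theorem for monotone operators is used.

The result, Theorem 3.1, contains both main theorems of [5].

Several ingredients are borrowed. Controlling residuals by the decrease of the distance to a solution is the idea behind [7–9]. It is also used for a related implicit scheme in [13]. The device in (i) is known from work on split fixed point problems, for example [14], which we cite from memory. The last step of our convergence proof is the usual argument for Xu's lemma [15].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Only the following textbook facts are taken for granted.

- $P_C$ is nonexpansive, and $z=P_Cx$ exactly when $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$.
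- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed. Hence lower semicontinuous convex functions on $C$ are weakly lower semicontinuous.
- Banach's contraction principle.

Expanding squares gives two more facts. First, for $e_i\in H$ and weights $w_i\ge0$ with sum $1$,
$$\Big\|\sum_iw_ie_i\Big\|^2=\sum_iw_i\|e_i\|^2-\sum_{i<j}w_iw_j\|e_i-e_j\|^2.\tag{2.1}$$
Second, let $A$ be $L$-Lipschitz and $m$-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2$. If $0<\tau<m$, then
$$I-\rho A\ \text{ is }(1-\tau\rho)\text{-Lipschitz for all small }\rho>0,\tag{2.2}$$
because $1-2m\rho+L^2\rho^2\le(1-\tau\rho)^2$ for such $\rho$.

The conclusions of the next two lemmas are classical. For the first, see [16] on averaged mappings and [17, 18] on demiclosedness. The second is Minty's argument for bifunctions, as in [1].

**Lemma 2.1** *Let $D\subset H$ be closed and convex, $B:D\to H$ be $\eta$-ism, and $R$ be maximal monotone. For $\lambda>0$ put $U_\lambda=J_{R,\lambda}(I-\lambda B)$, so that $Z:=\{x\in D:0\in Bx+Rx\}=\mathrm{Fix}(U_\lambda)$. Then:*

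(a) $\|U_\lambda x-U_\lambda x'\|^2\le\|x-x'\|^2-\big(1-\frac\lambda{2\eta}\big)\|(I-U_\lambda)x-(I-U_\lambda)x'\|^2$ *for* $x,x'\in D$;

(b) *if $x_n\in D$, $x_n\rightharpoonup q$, $\liminf\lambda_n>0$ and $x_n-U_{\lambda_n}x_n\to0$, then $q\in Z$;*

(c) *$Z$ is closed and convex.*

*Proof* Take $x,x'\in D$ and $\lambda,\lambda'>0$, and put $e=x-U_\lambda x$, $e'=x'-U_{\lambda'}x'$. Then $e/\lambda-Bx\in R(U_\lambda x)$, and similarly for $x'$. Since $R$ is monotone and $B$ is $\eta$-ism,
$$\begin{aligned}
\Big\langle\frac e\lambda-\frac{e'}{\lambda'},U_\lambda x-U_{\lambda'}x'\Big\rangle
&\ge\langle Bx-Bx',(x-x')-(e-e')\rangle\\
&\ge\eta\|Bx-Bx'\|^2-\|Bx-Bx'\|\,\|e-e'\|\ \ge\ -\frac{\|e-e'\|^2}{4\eta}.
\end{aligned}\tag{2.3}$$

(a) Take $\lambda'=\lambda$, expand the squared norm of $x-x'=(U_\lambda x-U_\lambda x')+(e-e')$, and apply (2.3) to the cross term.

(b) We have $q\in D$. Take $(x,\lambda)=(x_n,\lambda_n)$ and $(x',\lambda')=(q,\eta)$. Since $U_{\lambda_n}x_n\rightharpoonup q$, the limit of (2.3) is $-\|e'\|^2/\eta\ge-\|e'\|^2/(4\eta)$. Hence $e'=0$.

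(c) By (2.3), every $z\in Z$ satisfies $\langle x-U_\eta x,U_\eta x-z\rangle\ge-\frac14\|x-U_\eta x\|^2$ for all $x\in D$. Conversely, if $z\in D$ satisfies these inequalities, the choice $x=z$ gives $z\in Z$. Each inequality defines a closed convex set of points $z$. □

We use two special cases. If $S:D\to H$ is a $\xi$-strict pseudocontraction, expanding the definition shows that $B=I-S$ is $\frac{1-\xi}2$-ism. With $R=0$, the lemma therefore applies to
$$U_\lambda=I-\lambda(I-S),\qquad Z=\mathrm{Fix}(S),\tag{2.4}$$
and (a) shows that this $U_\lambda$ is nonexpansive for $\lambda\le1-\xi$.

If $R$ is the normal cone operator of $C$, then $J_{R,\lambda}=P_C$. So under (A2), part (a) applies to both factors $G_j=P_C(I-\nu_jF_j)$ of $G$. Using $I-G=(I-G_2)+(I-G_1)G_2$ and $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$, we get
$$\|Gx-Gx'\|^2\le\|x-x'\|^2-c_0\|(I-G)x-(I-G)x'\|^2,\tag{2.5}$$
where $c_0=\frac12\min_j\big(1-\frac{\nu_j}{2\zeta_j}\big)\in(0,1)$. In particular $G$ is nonexpansive, so (2.4) covers $G$ as well as $T$ and the $S_i$.

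**Lemma 2.2** *Assume* (A1), *and put $\Phi=\Theta+h$ and $Z=\mathrm{GMEP}(\Theta,h)$. Then:*

(a) *if $x\in H$, $u\in C$, $r>0$ and $\Phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$, then $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$ for all $p\in Z$;*

(b) *if $u_n\in C$, $u_n\rightharpoonup q$ and $\liminf\Phi(u_n,y)\ge0$ for all $y\in C$, then $q\in Z$;*

(c) *$Z$ is closed and convex.*

*Proof* We first show that, for $q\in C$,
$$q\in Z\iff\Phi(y,q)\le0\ \text{ for all }y\in C.\tag{2.6}$$
Monotonicity gives the forward implication. For the converse, let $y\in C$ and $y_s=q+s(y-q)$ with $0<s<1$. Then
$$0=\Phi(y_s,y_s)\le(1-s)\Phi(y_s,q)+s\Phi(y_s,y)\le s\Phi(y_s,y),$$
so $\Phi(q,y)\ge\limsup_{s\downarrow0}\Phi(y_s,y)\ge0$.

(a) By (2.6), $\langle p-u,u-x\rangle\ge-r\Phi(u,p)\ge0$. Now expand $\|(x-u)+(u-p)\|^2$.

(b) We have $q\in C$, and $\Theta(y,\cdot)-h(\cdot,y)$ is weakly lower semicontinuous. Since $h$ and $\Theta$ are monotone,
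$$\Phi(y,q)\le\Theta(y,q)-h(q,y)\le\liminf\big[\Theta(y,u_n)-h(u_n,y)\big]\le\liminf\big[-\Phi(u_n,y)\big]\le0 .$$
So $q\in Z$ by (2.6).

(c) Convexity follows from (2.6), and closedness from (b). □

## 3 Main results

In this section (A1)–(A6) hold, the sequences satisfy (1.1), and
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\limsup_n\beta_{n,i}<1,\qquad\frac{\alpha_n}{\beta_{n,i}}\to0\qquad(1\le i\le N).\tag{3.1}$$
Put $A=\mu V-\gamma f$. By (A4), $A$ is Lipschitz and $m$-strongly monotone on $C$, with $m=\mu\bar\gamma-\gamma l$. We begin by identifying the limit.

**Proposition 3.1** *Problem* (1.2) *has exactly one solution $x^*\in\Omega$, characterized by $x^*=P_\Omega(I-A)x^*$. If $V$ is self-adjoint and $\gamma f=\nabla\Psi$ on $C$, then $x^*$ is also the unique solution of* (1.3).

*Proof* By Lemmas 2.1(c) and 2.2(c), $\Omega$ is closed and convex. For every $\rho>0$, the solutions of (1.2) are the fixed points of $P_\Omega(I-\rho A):\Omega\to\Omega$. By (2.2), this map is a contraction for small $\rho$.

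Under the additional assumptions, the objective $\varphi$ of (1.3) has gradient $A$. So for $x\in\Omega$,
$$\varphi(x)-\varphi(x^*)=\int_0^1\langle A(x^*+s(x-x^*)),x-x^*\rangle\,ds\ge\frac m2\|x-x^*\|^2.\qquad\square$$

From now on write
$$p=x^*,\quad d_n=\|x_n-p\|,\quad t_n=y_{n,N},\quad\theta_n=\frac{\delta_n}{1-\beta_n},\quad K_n=I-\theta_n(I-T).$$
Then $x_{n+1}=\beta_nx_n+(1-\beta_n)K_ny_n$. By (A5), $\delta_n\le\theta_n\le1-\xi$, so $K_n$ is nonexpansive by (2.4), and it fixes $p$. We collect the residuals of one iteration in
$$\begin{aligned}
D_n&=\|x_n-u_n\|^2+\sum_{k=1}^M\|v_{n,k-1}-v_{n,k}\|^2+\sum_{i=1}^N\beta_{n,i}\|v_n-S_iv_n\|^2+\|t_n-Gt_n\|^2,\\
E_n&=D_n+\|x_n-K_ny_n\|^2 .
\end{aligned}$$

**Proposition 3.2** *There are $c,\kappa>0$ such that, for all large $n$,*
$$\|v_n-p\|\le\|u_n-p\|\le d_n,\qquad\|y_n-p\|\le d_n+\alpha_n\|Ap\|,\tag{3.2}$$
$$d_{n+1}^2\le(1-\kappa s_n)d_n^2-s_nQ_n,\tag{3.3}$$
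*where*
$$s_n=\alpha_n(1-\beta_n),\qquad Q_n=\kappa d_n^2+2\langle Ap,y_n-p\rangle+c\,\frac{E_n}{\alpha_n}.$$

*Proof* The third line of (1.1) makes $t_n$ the convex combination $w_{n,0}v_n+\sum_{i=1}^Nw_{n,i}S_iv_n$, with
$$w_{n,0}=\prod_{j=1}^N(1-\beta_{n,j}),\qquad w_{n,i}=\beta_{n,i}\prod_{j>i}(1-\beta_{n,j})\ge\beta_{n,i}w_{n,0}.$$
By (A2), (A5) and (3.1), there is $c>0$ such that $2c$ is a lower bound for all the numbers $c_0$, $1-b_k/(2\eta_k)$, $w_{n,0}^2$ and $\beta_n$. Lemma 2.2(a), Lemma 2.1(a), identity (2.1) with $\|S_iv_n-p\|\le\|v_n-p\|$, and (2.5) give in turn
$$\begin{aligned}
\|u_n-p\|^2&\le d_n^2-2c\|x_n-u_n\|^2,\\
\|v_{n,k}-p\|^2&\le\|v_{n,k-1}-p\|^2-2c\|v_{n,k-1}-v_{n,k}\|^2,\\
\|t_n-p\|^2&\le\|v_n-p\|^2-2c\textstyle\sum_i\beta_{n,i}\|v_n-S_iv_n\|^2,\\
\|Gt_n-p\|^2&\le\|t_n-p\|^2-2c\|t_n-Gt_n\|^2 .
\end{aligned}$$
So the distance to $p$ never increases along this chain, which gives the first part of (3.2). Adding the inequalities gives $\|Gt_n-p\|^2\le d_n^2-2cD_n$.

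Fix $\tau$ with $\gamma l<\tau<\mu\bar\gamma$, and put $2\kappa=\tau-\gamma l$. For large $n$ we have $\tau\alpha_n\le\frac12$ and, by (2.2), $\|I-\alpha_n\mu V\|\le1-\tau\alpha_n$. The vector
$$g_n:=y_n-p+\alpha_nAp=(I-\alpha_n\mu V)(Gt_n-p)+\alpha_n\gamma\big(f(t_n)-f(p)\big)$$
therefore satisfies
$$\|g_n\|\le(1-\tau\alpha_n)\|Gt_n-p\|+\gamma l\alpha_nd_n\le d_n .$$
This completes (3.2). The coefficients $1-\tau\alpha_n$ and $\gamma l\alpha_n$ have sum at most $1$, so convexity of the square yields
$$\begin{aligned}
\|y_n-p\|^2+2\alpha_n\langle Ap,y_n-p\rangle\le\|g_n\|^2&\le(1-\tau\alpha_n)(d_n^2-2cD_n)+\gamma l\alpha_nd_n^2\\
&\le(1-2\kappa\alpha_n)d_n^2-cD_n .
\end{aligned}$$
Finally, by (2.1) and $\|K_ny_n-p\|\le\|y_n-p\|$,
$$d_{n+1}^2\le\beta_nd_n^2+(1-\beta_n)\big(\|y_n-p\|^2-\beta_n\|x_n-K_ny_n\|^2\big).$$
Inserting the bound for $\|y_n-p\|^2$ and using $\beta_n\ge c$ gives (3.3). □

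**Proposition 3.3** $\liminf_{n\to\infty}Q_n\ge0$.

*Proof* Otherwise $Q_n\le-\varepsilon$ along a subsequence, for some $\varepsilon>0$. We work along that subsequence. By (3.2),
$$\kappa d_n^2-2\|Ap\|\big(d_n+\|Ap\|\big)+cE_n/\alpha_n\le Q_n<0,$$
so both $d_n$ and $E_n/\alpha_n$ are bounded. After a further extraction, $x_n\rightharpoonup q$. By (3.1),
$$E_n\to0,\qquad\|v_n-S_iv_n\|^2\le\frac{E_n}{\alpha_n}\cdot\frac{\alpha_n}{\beta_{n,i}}\to0 .$$
Hence $t_n-v_n=\sum_{i=1}^Nw_{n,i}(S_iv_n-v_n)\to0$. Since $t_n$ and $Gt_n$ are bounded, also
$$y_n-Gt_n=\alpha_n\big(\gamma f(t_n)-\mu VGt_n\big)\to0.$$
Thus each of $u_n$, $v_{n,k}$, $S_iv_n$, $t_n$, $Gt_n$, $y_n$, $K_ny_n$ differs from $x_n$ by a sequence tending to $0$ in norm. In particular, all of them converge weakly to $q$.

For $y\in C$ we have $\Phi(u_n,y)\ge-\|y-u_n\|\,\|u_n-x_n\|/r_n\to0$, so $q\in\mathrm{GMEP}(\Theta,h)$ by Lemma 2.2(b). Now apply Lemma 2.1(b) to the input–output pairs
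$$(v_{n,k-1},v_{n,k}),\qquad(v_n,S_iv_n),\qquad(t_n,Gt_n),\qquad(y_n,K_ny_n),$$
with step sizes $\lambda_{k,n}$, $1$, $1$, $\theta_n$, using (2.4) for the last three. It places $q$ in $\mathrm I(B_k,R_k)$, $\mathrm{Fix}(S_i)$, $\mathrm{Fix}(G)$ and $\mathrm{Fix}(T)$. So $q\in\Omega$, and (1.2) gives the contradiction
$$-\varepsilon\ge Q_n\ge2\langle Ap,y_n-p\rangle\to2\langle Ap,q-p\rangle\ge0.\qquad\square$$

**Theorem 3.1** *Assume* (A1)–(A6) *and* (3.1). *Then any sequences $\{x_n\}$, $\{u_n\}$, $\{v_n\}$, $\{y_n\}$ satisfying* (1.1) *converge strongly to the unique solution $x^*=P_\Omega(I-(\mu V-\gamma f))x^*$ of* (1.2), *and $\|y_n-Ty_n\|\to0$. If $V$ is self-adjoint and $\Psi$ is a potential of $\gamma f$, then $x^*$ is the unique solution of* (1.3).

*Proof* Let $\varepsilon>0$. By Propositions 3.2 and 3.3, there is $n_0$ such that (3.3) holds, $Q_n\ge-\kappa\varepsilon$ and $\kappa s_n<1$ for all $n\ge n_0$. Then
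$$d_{n+1}^2-\varepsilon\le(1-\kappa s_n)(d_n^2-\varepsilon)\le\dots\le(d_{n_0}^2-\varepsilon)\prod_{j=n_0}^n(1-\kappa s_j).$$
The product tends to $0$, since $\sum s_n=\infty$ by (A5) and (3.1). Hence $\limsup d_n^2\le\varepsilon$, and so $d_n\to0$.

By (3.2), $u_n$, $v_n$ and $y_n$ also tend to $p=x^*$. The map $I-T$ is inverse-strongly monotone, hence Lipschitz, and it vanishes at $p$. Therefore $y_n-Ty_n\to0$. The descriptions of $x^*$ are those of Proposition 3.1. □

**Remark 3.1** Conditions (a) and (b) of Theorem CW imply (3.1). So both sides of the equivalence in Theorem CW are true, and that theorem follows without any use of (c).

Theorem 3.2 of [5] follows too. There each $\beta_{n,i}$ has a limit in $[0,1)$, and $k_0$ is the last index whose limit is $0$. It is assumed that $\alpha_n/\beta_{n,k_0}\to0$, and that $\beta_{n,k_0}/\beta_{n,i}\to0$ for the indices $i<k_0$ with limit $0$. (The printed range $i\le k_0$ must be read as $i<k_0$.) Hence $\alpha_n/\beta_{n,i}\to0$ for every $i$. As (a) is also assumed there, (3.1) holds.

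**Remark 3.2** The convergence proof does not use self-adjointness of $V$. That property is needed only to identify (1.2) with (1.3), and there it cannot be omitted. For example, let $H=C=\Omega=\mathbf R^2$, $\mu=\gamma=1$, $V(a,b)=(a-b,a+b)$, $f\equiv(1,0)$ and $\Psi(a,b)=a$. Then (1.3) is solved by $(1,0)$, whereas (1.2) is solved by $(\frac12,-\frac12)$.

## 4 Applications

Specializations like those in Section 4 of [5] also hold without conditions on differences of the parameters. We record one, for variational inequalities and a strictly pseudocontractive self-mapping of $C$. For $A_i:C\to H$, write
$$\mathrm{VI}(C,A_i)=\{x\in C:\langle A_ix,y-x\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 4.1** *Let $A_i:C\to H$ be $\sigma_i$-ism with $0<\rho_i\le2\sigma_i$, for $1\le i\le N$. Let $S:C\to C$ be a $\xi'$-strict pseudocontraction, and let $0<\nu<1-\xi'$. In* (1.1) *take*
$$S_i=P_C(I-\rho_iA_i),\qquad G=(1-\nu)I+\nu S,\qquad T=I,\qquad\xi=\gamma_n=0.$$
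*Assume* (3.1), *assume* (A1)–(A5) *for the remaining data, and suppose that*
$$\Omega=\mathrm{GMEP}(\Theta,h)\cap\bigcap_k\mathrm I(B_k,R_k)\cap\bigcap_i\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(S)\ne\emptyset .$$
*Then any sequences $\{x_n\}$, $\{u_n\}$, $\{v_n\}$, $\{y_n\}$ satisfying* (1.1) *converge strongly to the unique solution of* (1.2).

*Proof* By Lemma 2.1(a), each $S_i$ is nonexpansive, and its fixed point set is $\mathrm{VI}(C,A_i)$. The choice $F_1=I-S$, $\nu_1=\nu$, $F_2=0$, $\nu_2=\zeta_2=1$ satisfies (A2) and produces the stated $G$, with $\mathrm{Fix}(G)=\mathrm{Fix}(S)$. Theorem 3.1 applies. □
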